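# Exact Frank-Wolfe Oracles from Approximate Ones over Structured Support Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization over a structured support set $\mathcal D$ that is accessible only through a $\delta$-approximate *dual maximization oracle* (DMO). We ask whether the DMO can supply an exact *linear minimization oracle* (LMO) for a convex set close to $\mathcal D$. If that set is fixed before the queries, the answer is no: for every fixed $\delta<1$, any black-box construction with polynomially many DMO calls loses a factor $\Omega(\sqrt s/\log^2 s)$ on some model of sparsity at most $s$. If the set may depend on the queries, the answer is yes. We answer an unlimited adaptive sequence of LMO queries exactly, for one convex set that contains $\mathcal D$ and lies within distance $\varepsilon$ of $\mathcal D/\delta$. Each query costs $\lceil 4R^2/\varepsilon^2\rceil$ DMO calls, where $R$ is the radius of $\mathcal D/\delta$. This order is optimal for deterministic dimension-free simulation over general convex bodies. Exact Euclidean projections can be simulated in the same sense with $\tilde{\mathcal O}((R/\varepsilon)^5)$ calls each. All bounds count oracle calls, not arithmetic.

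## 1 Introduction

Our starting point is the graph-structured convex optimization (GSCO) problem of Zhou and Sun (2022),
$$\min_{x\in\mathbb R^d} f(x)\quad\text{subject to}\quad x\in\mathcal D(C,\mathbb M). \tag{1}$$
Here $f$ is convex, $\mathbb M$ is a family of allowed supports, such as the small connected subgraphs of a graph, and $\mathcal D(C,\mathbb M)$ is the convex hull of the vectors of norm at most $C$ on these supports.

Projected gradient methods for (1) need a projection onto $\mathcal D$, and Frank-Wolfe (FW) methods need an LMO. Both are NP-hard in general. What one often has is a $\delta$-approximate DMO, which finds a support carrying a $\delta$ fraction of the largest possible norm.

Zhou and Sun observed that such an oracle violates the usual assumptions of inexact FW analysis, which measure the error against the duality gap. They therefore analyzed two FW variants directly. For $\delta<1$ they obtained the rate $\mathcal O(1/t)$ with iterates in $\mathcal D/\delta$. On this route every further algorithm needs its own analysis. Since the feasible set is being relaxed anyway, we ask:

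> *Can an approximate DMO provide exact oracles for some convex set that is not much larger than $\mathcal D/\delta$?*

**Our contributions.** The answer depends on when the set is chosen. A set fixed in advance is a convex relaxation in the ordinary sense, and we show that a black-box DMO is of almost no help in building one. The usual worst-case analyses need less. They only require that, at the end of a run, some convex set explains all the answers received. We achieve this at a cost per query that depends neither on the dimension nor on the length of the run.

In summary, with $R=C/\delta$:

- For every fixed $\delta<1$, a fixed relaxation computed with polynomially many DMO calls has worst-case loss $\Omega(\sqrt s/\log^2s)$. The $\ell_1$ ball has loss $\sqrt s$ and uses no calls (Theorem 3.2).
- With $\lceil4R^2/\varepsilon^2\rceil$ calls per query, one can simulate an exact LMO for a query-dependent set between $\mathcal D$ and the $\varepsilon$-neighborhood of $\mathcal D/\delta$. This holds for general convex bodies, where the order is optimal among deterministic dimension-free simulators (Theorems 4.1 and 4.2).
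- Exact projections can be simulated with $\tilde{\mathcal O}((R/\varepsilon)^5)$ calls per query. For exact minimizers of arbitrary convex functions, the number of calls is still bounded in terms of $R/\varepsilon$ alone (Theorem 4.3).
- Hence any guarantee that holds on every run over every convex set transfers to the DMO, with iterates within $\varepsilon$ of $\mathcal D/\delta$ (Section 5).

### 1.1 Related work

**FW method and its variants.** The FW method (Frank and Wolfe, 1956) has rate $\mathcal O(1/t)$, which is optimal in high dimension for feasible LMO-based methods (Jaggi, 2013; Lan, 2013). Woodstock (2025) and Hu (2026) reduce linear minimization to projection. In the other direction, $N$ steps of FW give a projection with objective error $\mathcal O(1/N)$, which the outer method must absorb. Theorem 4.3 moves this error into the set. To our knowledge this is new even for $\delta=1$.

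**Approximation of LMO.** Gap-additive and gap-multiplicative errors are treated by Dunn and Harshbarger (1978), Jaggi (2013) and Locatello et al. (2017). Carr and Vempala (2002) and Cai et al. (2013) use approximation algorithms inside the ellipsoid method. Kakade et al. (2009), Garber (2017) and Hazan et al. (2018) use them to build *infeasible projections* for online learning. These move a point closer to all comparators, but they are not projections onto a common set. Our inner loops are versions of the separation-or-decomposition routines in these papers.

**Connections with other methods.** Kerger et al. (2024) had the idea of correcting inexact answers so that they agree with a nearby instance. They treat first-order and separation oracles with small additive errors, and their bound for first-order oracles grows with the number of queries. Our oracle errs by a constant factor, and our error does not accumulate. Our first lower bound borrows the device of hidden overlapping sets from black-box mechanism design (Chawla et al., 2012; Gergatsouli et al., 2019). We chain it over many scales, so that it applies to oracles that are nearly exact on every input.

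## 2 Preliminaries

We fix notation and define the oracles. *The theorems are proved in the appendix.*

**Notations and setup.** The norm $\|\cdot\|$ is Euclidean, $\mathcal B$ is its unit ball, and $\mathcal B_1$ is the $\ell_1$ unit ball. The vector $z_S$ equals $z$ on $S$ and zero elsewhere. The support function of a compact set $\mathcal K$ is $h_{\mathcal K}(z)=\max_{x\in\mathcal K}\langle z,x\rangle$.

**Definition 2.1 (Structured support set).** Let $\mathbb M$ be a family of sets of size at most $s$ whose union is $[d]$. Then
$$\mathcal D=\mathcal D(C,\mathbb M)=\operatorname{conv}\{x:\|x\|\le C,\ \operatorname{supp}(x)\subseteq S\text{ for some }S\in\mathbb M\}.$$

Thus $h_{\mathcal D}(z)=C\max_{S\in\mathbb M}\|z_S\|$, and
$$\tfrac{C}{\sqrt d}\mathcal B\subseteq C\mathcal B_1\subseteq\mathcal D\subseteq\sqrt s\,C\mathcal B_1. \tag{2}$$

**Definition 2.2 (DMO).** A $\delta$-DMO maps each $z$ to a set $S\in\mathbb M$ with $\|z_S\|\ge\delta\max_{S'\in\mathbb M}\|z_{S'}\|$.

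Our positive results use only the following property. It extends the inner product operator of Zhou and Sun, and it is the improper oracle of Hazan et al. (2018) with all directions allowed.

**Definition 2.3 (Inner product operator).** Let $\mathcal K\subseteq\mathcal X\subseteq R\mathcal B$ be nonempty compact convex sets. An IPO for $(\mathcal K,\mathcal X)$ maps each $w\in\mathbb R^d$ to a point $a\in\mathcal X$ with $\langle w,a\rangle\le\min_{x\in\mathcal K}\langle w,x\rangle$.

One $\delta$-DMO call gives an IPO for $(\mathcal D,\mathcal D/\delta)$ with $R=C/\delta$: return $-Rw_S/\|w_S\|$, or $0$ if $w=0$. The head projection of Hegde et al. (2015) returns supports from a larger model $\mathbb M'$. It gives an IPO with $\mathcal X=\mathcal D(C,\mathbb M')/\delta$ and $\delta=1/\sqrt{14}$.

**Definition 2.4 (Simulator).** A simulator receives convex functions $\varphi_1,\varphi_2,\ldots:\mathbb R^d\to\mathbb R$ one at a time, and answers each with a point $x_t$. Queries may depend on earlier answers. A run is *exact for* a compact convex set $\widehat{\mathcal K}$ if
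$$x_t\in\operatorname*{argmin}_{x\in\widehat{\mathcal K}}\varphi_t(x)\quad\text{for all }t.$$
An *LMO query* is a linear function. A *projection query* is a function $\|x-y\|$.

We measure cost in oracle calls. Our simulators also solve convex programs over sets that they store explicitly, and we assume that these are solved exactly.

## 3 Fixed relaxations

This section treats sets that are chosen before the queries. We take $C=1$.

### 3.1 Hardness of fixed relaxations

**Definition 3.1 (Fixed relaxation scheme).** Given $d$, $s$ and $\delta$, a scheme with $q$ calls and loss $\Lambda$ is a randomized algorithm that accesses $\mathbb M$ only through a $\delta$-DMO. For every model $\mathbb M$, every $\delta$-DMO for it and every random seed, there must be a compact convex set $\widehat{\mathcal K}$ with
$$\mathcal D\subseteq\widehat{\mathcal K}\subseteq\Lambda\mathcal D$$
such that, on every input $z$, the algorithm makes at most $q$ calls and returns a number $Y(z)$ with
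$$\frac{h_{\widehat{\mathcal K}}(z)}{1+1/\ln s}\le Y(z)\le h_{\widehat{\mathcal K}}(z).$$
Calls made in preprocessing count towards $q$.

An exact LMO for $\widehat{\mathcal K}$ gives such a number. So does a gap-additive LMO with a small enough tolerance. A gap-multiplicative LMO with a constant factor gives one after $\mathcal O(\log\log s)$ uses: start at $0$ and feed each answer back as the current point. The next theorem therefore covers all three.

**Theorem 3.2 (Hardness of fixed relaxations).** *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all large $s$ and all $q\ge s$. In some dimension $d\le s^3$, every fixed relaxation scheme with $q$ calls has*
$$\Lambda\ge c_\delta\,\frac{\sqrt s}{\ln s\,\ln q}.$$

**Remark 3.3.** By (2), the set $\sqrt s\,\mathcal B_1$ has loss $\sqrt s$. The bound is therefore tight up to logarithms for polynomial $q$, even when $\delta=0.99$. It concerns black-box schemes, and does not exclude relaxations designed for one explicitly given graph model.

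### 3.2 The adversarial example

We add to a public model the subsets of size at most $\sigma$ of a hidden random set $V$. The scheme is evaluated on a signed indicator vector of $V$, whose true value grows like $\sqrt\sigma$.

Now plant several sets that almost coincide. One has budget slightly above $\sigma$, and the others have budget $\sigma$. A scheme that starts from one of them cannot detect the rest, because an approximate DMO is free to conceal them. But the first indicator is almost an average of the others. Convexity then forces nearly the same value at both budgets. After $\mathcal O(\log s)$ repetitions, the reported value has grown by a constant factor and the true value by almost $\sqrt s$.

## 4 Exact oracles via DMO

We now let the set depend on the queries. The simulators are given $R$, a tolerance $\varepsilon\in(0,R/2]$, and an IPO for $(\mathcal K,\mathcal X)$.

### 4.1 Exact linear minimization

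A new answer must be at least as good as all of $\mathcal K$, must lie near $\mathcal X$, and must not beat an earlier answer on its own query. Algorithm 1 meets the first and third requirements exactly and puts all the error into the second. That error is measured from $\mathcal X$, so it does not accumulate. The inner loop is the approachability rule of Blackwell (1956).

**Algorithm 1: LMO simulator**

Initialize $P=R\mathcal B$ and $Q=\emptyset$. On the query $\langle z,\cdot\rangle$:

1. Set $w_0=0$ and $N=\lceil4R^2/\varepsilon^2\rceil$.
2. For $i=1,\ldots,N$:
   - $a_i=\mathrm{IPO}(w_{i-1})$;
   - $u_i\in\operatorname{argmin}\{\langle z,x\rangle: x\in P,\ \langle w_{i-1},x-a_i\rangle\ge0\}$;
   - $w_i=w_{i-1}+a_i-u_i$.
3. Add $\bar u=\frac1N\sum_iu_i$ to $Q$, and choose $v\in\operatorname{argmin}_{x\in Q}\langle z,x\rangle$.
4. Replace $P$ by $\{x\in P:\langle z,x-v\rangle\ge0\}$, and return $v$.

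**Theorem 4.1 (Exact LMO).** *Algorithm 1 makes $\lceil4R^2/\varepsilon^2\rceil$ IPO calls per query. Every run, finite or infinite, is exact for a compact convex set $\widehat{\mathcal K}$ with*
$$\mathcal K\subseteq\widehat{\mathcal K}\subseteq(\mathcal X+\varepsilon\mathcal B)\cap R\mathcal B. \tag{3}$$

For a direct comparison with Theorem 3.2, take $\varepsilon=\alpha R/\sqrt d$ with $\alpha\le1/2$. By (2), $\lceil4d/\alpha^2\rceil$ DMO calls per query give
$$\mathcal D\subseteq\widehat{\mathcal K}\subseteq\tfrac{1+\alpha}{\delta}\mathcal D .$$
So letting the set depend on the queries reduces the loss from $\tilde\Theta(\sqrt s)$ to $(1+\alpha)/\delta$.

**Theorem 4.2 (Optimal overhead).** *Fix $\delta\in(0,1)$. Suppose that a deterministic simulator makes at most $N\ge1$ calls per LMO query. Suppose also that its runs are exact for a set as in (3), in every dimension and for every IPO for a pair $(\delta\mathcal X,\mathcal X)$ with $\mathcal X\subseteq R\mathcal B$ a symmetric convex body. Then*
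$$N\ge\Big(\frac{\delta(1-\delta)R}{36\,\varepsilon}\Big)^2.$$

### 4.2 Exact projection

Averaging does not suffice for nonlinear queries. A point may be better than every point of $\mathcal K$ and still be improved by mixing it with one. We use a cutting method instead, in the spirit of Kelley (1960), but we cut with large balls. Put $\rho=8R^2/\varepsilon$.

**Procedure TEST$(u)$.** Set $w_0=0$. For $i=1,\ldots,\lceil16R^2/\varepsilon^2\rceil$, let $a_i=\mathrm{IPO}(w_{i-1})$ and proceed as follows.

- If $w_{i-1}\ne0$ and $\langle w_{i-1},a_i-u\rangle\ge\frac\varepsilon2\|w_{i-1}\|$, then *reject*. Return the ball of radius $\rho$ centered at $u+(\rho+\frac\varepsilon4)w_{i-1}/\|w_{i-1}\|$.
- Otherwise set $w_i=w_{i-1}+a_i-u$.

If no step rejects, *accept*. This is approximate FW on $\frac12\|x-u\|^2$ with step size $1/i$.

**Algorithm 2: Simulator for convex queries**

Initialize $P=R\mathcal B$ and $Q=\{\mathrm{IPO}(0)\}$. On the query $\varphi$, define
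$$\psi(u)=\min\{\varphi(x):x\in\operatorname{conv}(Q\cup\{u\})\},$$
and repeat:

1. Let $u$ have least norm among the minimizers of $\psi$ over $P$.
2. If $\psi(u)=\min_{\operatorname{conv}Q}\varphi$, return a minimizer of $\varphi$ over $\operatorname{conv}Q$.
3. If TEST$(u)$ accepts, add $u$ to $Q$ and return a minimizer of $\varphi$ over $\operatorname{conv}Q$.
4. Otherwise intersect $P$ with the returned ball.

The cuts here may remove points of $Q$ from $P$. This keeps them deep however many queries have been answered.

**Theorem 4.3 (Exact projection).** *Every run of Algorithm 2 is exact for a compact convex set satisfying (3). With $\kappa=R/\varepsilon$, the number of IPO calls is*

- *$\mathcal O(\kappa^5\log\kappa)$ for each projection or LMO query;*
- *$\exp(\mathcal O(\kappa^6))$ for any other convex query.*

*The implied constants are absolute.*

**Remark 4.4.** Suppose an oracle returns $a\in\mathcal K$ with additive error at most $\eta\|w\|$. Then $a-\eta w/\|w\|$ is an IPO answer for $(\mathcal K,\mathcal K+\eta\mathcal B)$. So an additive error that never decays also yields exact oracles, for a set within $\eta+\varepsilon$ of $\mathcal K$.

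## 5 Convergence analysis

Consider an algorithm that accesses its feasible set only through the queries of Definition 2.4. By Theorems 4.1 and 4.3, each of its runs with a simulator is a legal run with exact oracles for some set satisfying (3). This gives the following statement.

**Corollary 5.1 (Transfer).** *Suppose a guarantee holds on every run of such an algorithm, for every compact convex subset of $R\mathcal B$ and every way of breaking ties. With a $\delta$-DMO and $R=C/\delta$, it holds on every simulated run, for some $\widehat{\mathcal K}$ with $\mathcal D\subseteq\widehat{\mathcal K}\subseteq\mathcal D/\delta+\varepsilon\mathcal B$.*

Let $x^*$ solve (1). Since $\min_{\widehat{\mathcal K}}f\le f(x^*)$, the classical bounds apply as they stand.

**Corollary 5.2 (Rates for GSCO).** *Let $f$ be convex and $L$-smooth on $\mathbb R^d$. Started at $0$, the following methods produce points $x_t\in\mathcal D/\delta+\varepsilon\mathcal B$ using $\mathrm{poly}(R/\varepsilon)$ DMO calls per iteration.*

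| Method | Setting | Guarantee |
|---|---|---|
| FW (Jaggi, 2013) | as above | $f(x_t)-f(x^*)\le 8LR^2/(t+2)$ |
| FISTA (Beck and Teboulle, 2009) | as above | $f(x_t)-f(x^*)\le 2LR^2/(t+1)^2$ |
| V-FISTA (Beck, 2017) | $f$ is $\mu$-strongly convex | $f(x_t)-f(x^*)\le\mathcal O\big((1-\sqrt{\mu/L})^t\big)$ |
| Online gradient descent (Zinkevich, 2003) | $T$ convex $G$-Lipschitz losses | regret against $\mathcal D$ at most $GR\sqrt T$ |

The $\mathcal O(1/t^2)$ rate of Zhou and Sun requires $\delta=1$, quadratic growth and $\|x^*\|=C$. The second row requires none of these. It pays with the $\varepsilon$-enlargement and with more calls per iteration.

**Remark 5.3.** For a randomized algorithm, $\widehat{\mathcal K}$ depends on the coins. Inequalities that hold on each sample path transfer. Arguments that need the set to be independent of the coins are not covered, and Theorem 3.2 shows that independence from the queries cannot be had in general.

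## 6 Discussion and Conclusion

An approximate DMO cannot be turned into a good fixed convex relaxation by black-box means. It can nevertheless imitate exact oracles for one indefinitely, at a bounded number of calls per query. The failure of gap-based assumptions observed by Zhou and Sun can thus be repaired once, in the oracle, for all algorithms covered by Corollary 5.1.

The main limitation is arithmetic cost. The sets $P$ and $Q$ acquire longer descriptions as the run continues, and we have not tested the simulators numerically. We also do not know the optimal exponent for projections, or whether general convex queries admit a bound polynomial in $R/\varepsilon$.

## A Proofs

### A.1 Proof of Theorem 3.2

Constants in this subsection may depend on $\delta$. Put
$$\gamma=\frac{1-\delta}4,\qquad p=1+\Big\lceil\frac{\ln s}{\ln(1+\gamma)}\Big\rceil,\qquad k=\Big\lceil\frac{100\,p\ln q}{\gamma}\Big\rceil,\qquad b=\frac{\gamma k}{5p}\ge20\ln q.$$
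Then $1+4\gamma\le\delta^{-2}$. The budgets $\sigma_\ell=\lceil k(1+\gamma)^\ell\rceil$ satisfy
$$\sigma_0=k,\qquad\sigma_{\ell+1}\le(1+2\gamma)\sigma_\ell,\qquad\sigma_{p-1}\ge s.$$

Since $k=\mathcal O(\ln s\ln q)$, it suffices to prove $\Lambda=\Omega(\sqrt s/k)$. We may assume $\Lambda\le\sqrt s$. Since $\Lambda\ge1$, we may also assume $s\ge36k^2$. Let $n=\lfloor s/(3k)\rfloor\ge s/(6k)\ge6k$ and $m=n^2$.

**The models.** The ground set is an array with $n$ rows and $m$ columns, so $d=n^3\le s^3$. Let $\mathbb M_0$ consist of all unions of at most $k$ columns and at most $k$ further points. A *transversal* is a set with one point in each row. For a transversal $V$, put
$$\mathbb M(V,\sigma)=\{S_0\cup A:\ S_0\in\mathbb M_0,\ A\subseteq V,\ |A|\le\sigma\}.$$
These sets have size at most $kn+k+n\le s$.

All our oracles return $\emptyset$ on $z=0$. For $z\neq0$, define
$$w(S)=\|z_S\|^2,\qquad F=\max_{S\in\mathbb M_0}w(S),\qquad c(S)=\sum_{i\in S}\min\{1,kz_i^2/F\}.$$
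The $k$ heaviest columns show that $F\ge(k/m)\|z\|^2$. Hence $c([d])\le m$.

**Lemma A.1.** *Let $\sigma\ge0$ be an integer. Let $S=S_0\cup A\cup H$, where $S_0\in\mathbb M_0$, $A\subseteq V$, $|A|\le(1+2\gamma)\sigma$ and $c(H)\le2\gamma k$. Then*
$$w(S)\le\delta^{-2}\max_{S'\in\mathbb M(V,\sigma)}w(S').$$

*Proof.* Let $F'\ge F$ denote the maximum. The points of $H$ with $z_i^2<F/k$ have total weight at most $c(H)F/k\le2\gamma F$. Discard them. At most $2\gamma k$ points of $H$ remain.

What is left of $S$ splits into three disjoint parts: a subset of $k$ columns, at most $(1+2\gamma)k$ further points, and at most $(1+2\gamma)\sigma$ points of $V$. Keep the first part, the $k$ heaviest points of the second, and the $\sigma$ heaviest points of the third. The result lies in a member of $\mathbb M(V,\sigma)$ and retains at least a $1/(1+2\gamma)$ fraction of the weight. So $w(S)\le(1+2\gamma)F'+2\gamma F\le(1+4\gamma)F'$. ∎

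Define an oracle $\mathsf O_{V,\sigma}$, with a fixed rule for ties:

- if $c(V)\le\gamma k$, it returns the heaviest set of $\mathbb M_0$;
- otherwise it returns the heaviest set of $\mathbb M(V,\sigma)$.

This is a $\delta$-DMO for $\mathbb M(V,\sigma)$. In the first case, apply Lemma A.1 with budget $0$ and $H\subseteq V$.

Let $g_\ell$ be the expected output of the scheme with oracle $\mathsf O_{V,\sigma_\ell}$. Here $V$ is a uniform transversal, and the input has independent uniform signs on $V$ and is zero elsewhere.

**The extreme budgets.** At budget $\sigma_{p-1}$, the set $V$ belongs to the model. Hence $g_{p-1}\ge\sqrt n/2$.

At budget $\sigma_0=k$, let $Z$ count the pairs of points of $V$ that share a column. Then $\mathbb EZ\le1/2$. Any $k$ columns contain at most $k+Z$ points of $V$, so a member of the model contains at most $3k+Z$. Therefore $g_0\le\Lambda\,\mathbb E\sqrt{3k+Z}\le2\Lambda\sqrt k$.

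**A mixed instance.** Fix $\ell<p-1$. Independently in each row, choose a uniform ordered pair of distinct points and an independent uniform color in $[p]$. Let $W$ be the set of all $2n$ chosen points, and let $V_0$ consist of the first points. For $j\in[p]$, let $V_j$ use the second point in rows of color $j$ and the first point in all other rows.

Give $V_0$ the budget $\sigma^{(0)}=\sigma_{\ell+1}$, and give each other $V_j$ the budget $\sigma^{(j)}=\sigma_\ell$. Put
$$\mathbb M^\times=\bigcup_{j=0}^p\mathbb M(V_j,\sigma^{(j)}),\qquad \mathsf O_j=\mathsf O_{V_j,\sigma^{(j)}}.$$
On input $z$, the oracle $\mathsf O^\times$ selects an index $j$ that maximizes $c(V_j)$. It returns $\mathsf O_j(z)$ if this is a valid $\delta$-DMO answer for $\mathbb M^\times$, and an exact answer otherwise. It is thus a $\delta$-DMO for $\mathbb M^\times$.

Call $z\ne0$ *$j$-typical* if

1. $c(W\setminus V_j)\le b$; and
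2. either $c(V_j)<\gamma k/2$, or $c(V_j\setminus V_{j'})>b$ for all $j'\ne j$.

**Lemma A.2.** *If $z$ is $j$-typical, then $\mathsf O^\times(z)=\mathsf O_j(z)$.*

*Proof.* We first show that $\mathsf O_j(z)$ is valid for $\mathbb M^\times$. Every member of $\mathbb M^\times$ has the form $S_0\cup A\cup H$ with $A\subseteq V_j$, $|A|\le(1+2\gamma)\sigma^{(j)}$ and $H\subseteq W\setminus V_j$. If $c(V_j)>\gamma k$, Lemma A.1 applies with budget $\sigma^{(j)}$. Otherwise $c(A\cup H)\le c(W)\le2\gamma k$, and it applies with budget $0$.

Now consider the selected index. If $c(V_j)\ge\gamma k/2$, then for all $j'\neq j$,
$$c(V_{j'})\le c(V_j)-c(V_j\setminus V_{j'})+c(W\setminus V_j)<c(V_j),$$
so $j$ is selected. Otherwise $c(W)\le\gamma k$. In that case all the oracles $\mathsf O_{j'}$ return the same set of $\mathbb M_0$. ∎

**Lemma A.3.** *Conditionally on $V_j$, a fixed $z\neq 0$ fails to be $j$-typical with probability at most $q^{-4}$.*

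*Proof.* Swapping the two points in a row preserves their law. So, given $V_j$, the colors are still independent and uniform. The other point in each row is uniform among the $m-1$ remaining positions, independently across rows.

Thus $c(W\setminus V_j)$ is a sum of independent $[0,1]$-valued variables, with mean at most $m/(m-1)\le2$. Its exponential moment is at most $e^{2(e-1)}\le e^4$. Condition 1 therefore fails with probability at most $e^{4-b}$.

Suppose $c(V_j)\ge\gamma k/2$, and let $j'\ne j$. The set $V_j\setminus V_{j'}$ contains the points of $V_j$ in all rows of one color, namely $j'$ if $j'\ge1$ and $j$ if $j'=0$. The $c$-value of these points is a sum of independent $[0,1]$-valued variables with mean $\nu=c(V_j)/p\ge5b/2$. By the Chernoff bound, it is at most $b$ with probability at most $e^{-\nu/8}\le e^{-b/4}$.

The total failure probability is at most $e^4q^{-20}+pq^{-5}$. This is at most $q^{-4}$ for large $s$, because $q\ge s$. ∎

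**Comparing consecutive budgets.** Choose independent uniform signs $\xi$ on $W$, and let $z^0=\xi_{V_0}$. For $j\in[p]$, let
$$z^{j,\pm}=\xi_{V_j\cap V_0}\pm\xi_{V_j\setminus V_0}.$$
Each of these vectors is a uniformly signed indicator of a uniform transversal. Its signs are independent of the points and colors.

Run the scheme on one of these vectors, supported on $V_j$, with the oracle $\mathsf O_j$. The calls are determined by $V_j$, the signs and the seed. By Lemma A.3, all nonzero calls are $j$-typical except with probability $q^{-3}$. When they are, Lemma A.2 shows that the run with $\mathsf O^\times$ is identical. Both outputs lie in $[0,\Lambda\sqrt n]\subseteq[0,q]$. Writing $Y$ for the output with $\mathsf O^\times$, we obtain
$$\mathbb E\,Y(z^0)\ge g_{\ell+1}-q^{-2},\qquad \mathbb E\,Y(z^{j,\pm})\le g_\ell+q^{-2}.$$

Each point of $V_0$ lies in exactly $p-1$ of the sets $V_1,\ldots,V_p$. Hence
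$$z^0=\frac1{2(p-1)}\sum_{j=1}^p\big(z^{j,+}+z^{j,-}\big).$$
For a fixed mixed instance and seed, all these inputs refer to the same set $\widehat{\mathcal K}$, and $h_{\widehat{\mathcal K}}$ is sublinear. Taking expectations gives
$$g_{\ell+1}\le\beta\,(g_\ell+2q^{-2}),\qquad\beta=\Big(1+\frac1{\ln s}\Big)\frac p{p-1}.$$
Since $p=\mathcal O(\ln s)$, we have $\beta^{p-1}=\mathcal O(1)$. Iterating,
$$\frac{\sqrt n}2\le g_{p-1}\le\beta^{p-1}\big(2\Lambda\sqrt k+2pq^{-2}\big)=\mathcal O(\Lambda\sqrt k).$$
Therefore $\Lambda=\Omega(\sqrt{n/k})=\Omega(\sqrt s/k)$. ∎

### A.2 Proof of Theorem 4.1

We show that, between queries,
$$\mathcal K\cup Q\subseteq P\subseteq R\mathcal B,\qquad Q\subseteq\mathcal X+\varepsilon\mathcal B. \tag{4}$$
This holds initially. Assume that it holds before the query $z$.

By the IPO property, every $x\in\mathcal K$ satisfies $\langle w_{i-1},x-a_i\rangle\ge0$. So all of $\mathcal K$ is feasible in the program defining $u_i$. Hence $u_i$ exists and $\langle z,u_i\rangle\le\min_{\mathcal K}\langle z,\cdot\rangle$. The average $\bar u$ satisfies the same inequality and lies in $P$.

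Feasibility of $u_i$ gives $\langle w_{i-1},a_i-u_i\rangle\le0$, so $\|w_i\|^2\le\|w_{i-1}\|^2+4R^2$. Consequently
$$\Big\|\frac1N\sum_{i}a_i-\bar u\Big\|=\frac{\|w_N\|}N\le\frac{2R}{\sqrt N}\le\varepsilon,$$
and $\bar u\in\mathcal X+\varepsilon\mathcal B$. The halfspace added in step 4 contains $Q$ by the choice of $v$. It contains $\mathcal K$ because $\langle z,v\rangle\le\langle z,\bar u\rangle$. This proves (4).

Let $\widehat{\mathcal K}$ be the closed convex hull of $\mathcal K$ and all points ever added to $Q$. It satisfies (3). The sets $P$ decrease and the sets $Q$ increase, so $\widehat{\mathcal K}$ lies in every $P$. Each answer $v$ belongs to $\widehat{\mathcal K}$ and minimizes its query over the updated $P$. It therefore minimizes that query over $\widehat{\mathcal K}$. ∎

### A.3 Proof of Theorem 4.2

Rescale so that $R=2/\delta$, and put $\eta=(1-\delta)/2$. The claim becomes $\eta/\sqrt N\le9\varepsilon$. After negating directions, we may treat all queries and calls as maximizations.

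Take $d\ge N2^N+N+2$ and orthonormal vectors $e_0,\ldots,e_N$. Let $\mathcal X_0=\operatorname{conv}(\{\pm e_0\}\cup\frac12\mathcal B)$.

**First phase.** Submit the $2^N$ queries
$$z_\xi=e_0+N^{-1/2}\sum_{i=1}^N\xi_ie_i,\qquad\xi\in\{\pm1\}^N,$$
and answer all oracle calls exactly for $\mathcal X_0$. We have $\|z_\xi\|=\sqrt2$ and $h_{\mathcal X_0}(z_\xi)=1$. The true body could be $\mathcal X_0$, so the simulator's answers satisfy
$$\langle z_\xi,v_\xi\rangle\le1+\sqrt2\,\varepsilon. \tag{5}$$

**Second phase.** Choose a unit vector $u$ orthogonal to $e_0,\ldots,e_N$ and to all calls so far. Put $y=e_0+u$ and
$$\mathcal X=\operatorname{conv}\big(\mathcal X_0\cup\{\pm y/\delta\}\cup\{\pm y\pm\eta e_i:i\in[N]\}\big)\subseteq R\mathcal B.$$
We have $\|w\|\le2h_{\mathcal X_0}(w)$ and $\delta(1+2\eta)\le1$. Checking the generators of $\mathcal X$ gives
$$\delta h_{\mathcal X}(w)\le\max\{h_{\mathcal X_0}(w),|\langle w,y\rangle|\}. \tag{6}$$
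For $w\perp u$ the right side equals $h_{\mathcal X_0}(w)$. So the first-phase answers are valid for $(\delta\mathcal X,\mathcal X)$.

Submit the query $u$. Answer its $i$-th call with a best point of $\mathcal X_0\cup\{\pm y\pm\eta e_i\}$, except that a repeated call receives its earlier answer. These answers are valid by (6). Let $v$ be the simulator's output. Since $y\in\delta\mathcal X$, we have $\langle u,v\rangle\ge1$.

Each $e_i$ is used for at most one new answer. So for some sign vector $\xi$, all oracle answers lie in
$$\mathcal X'=\operatorname{conv}\big(\mathcal X_0\cup\{\pm(y+\eta\xi_ie_i):i\in[N]\}\big)\subseteq\mathcal X.$$
The same transcript is then valid for $(\delta\mathcal X',\mathcal X')$. Hence $\|v-v'\|\le\varepsilon$ for some $v'\in\mathcal X'$.

Write $v'$ as a convex combination of the generators, with total weight $\lambda$ on the points $y+\eta\xi_ie_i$. Then
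$$1-\varepsilon\le\langle u,v'\rangle\le\lambda+\tfrac12(1-\lambda),$$
so $\lambda\ge1-2\varepsilon$. The function $\langle z_\xi,\cdot\rangle$ equals $1+\eta/\sqrt N$ at those points, and is at least $-(1+\eta/\sqrt N)$ at all other generators. Exactness gives $\langle z_\xi,v\rangle\le\langle z_\xi,v_\xi\rangle$. Together with (5), this yields
$$(1-4\varepsilon)\big(1+\eta/\sqrt N\big)\le\langle z_\xi,v'\rangle\le1+2\sqrt2\,\varepsilon.$$
Since $1+\eta/\sqrt N\le3/2$, we conclude that $\eta/\sqrt N\le(6+2\sqrt2)\varepsilon\le9\varepsilon$. ∎

### A.4 Proof of Theorem 4.3

**Lemma A.4.** *Let $u\in R\mathcal B$. If TEST$(u)$ accepts, then $u\in\mathcal X+\varepsilon\mathcal B$. If it rejects, the returned ball contains $\mathcal K$ and has distance $\varepsilon/4$ from $u$.*

*Proof.* A step that does not reject satisfies
$$\|w_i\|^2\le\big(\|w_{i-1}\|+\tfrac\varepsilon2\big)^2+4R^2.$$
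By induction, $\|w_i\|\le i\varepsilon/2+2R\sqrt i$. At the last step this gives $\|\frac1i\sum_{j\le i}a_j-u\|=\|w_i\|/i\le\varepsilon$.

On rejection, put $e=w_{i-1}/\|w_{i-1}\|$. Every $x\in\mathcal K$ satisfies $\langle e,x-u\rangle\ge\varepsilon/2$ and $\|x-u\|\le2R$. Its squared distance to the center of the ball is therefore at most
$$4R^2-\big(\rho+\tfrac\varepsilon4\big)\varepsilon+\big(\rho+\tfrac\varepsilon4\big)^2\le\rho^2+4R^2-\tfrac{\rho\varepsilon}2=\rho^2.$$
The center is at distance $\rho+\varepsilon/4$ from $u$. ∎

The next lemma is the usual strong convexity of an intersection of balls.

**Lemma A.5.** *Let $P$ be an intersection of balls of radius at most $\rho$. Let $\|z\|=1$, and let $u$ minimize $\langle z,\cdot\rangle$ over $P$. Then $\langle z,x-u\rangle\ge\|x-u\|^2/(4\rho)$ for all $x\in P$.*

*Proof.* Consider one of the balls, of radius $r$. The distance from its center to $(x+u)/2$ is at most
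$$\sqrt{r^2-\|x-u\|^2/4}\le r-\|x-u\|^2/(8\rho).$$
Hence $\frac{x+u}2-\frac{\|x-u\|^2}{8\rho}z\in P$. Comparing this point with $u$ proves the claim. ∎

**Exactness.** By Lemma A.4, we always have $\mathcal K\subseteq P$ and $Q\subseteq(\mathcal X+\varepsilon\mathcal B)\cap R\mathcal B$. The set $U=\operatorname{conv}(Q\cup P)$ never grows, because points added to $Q$ come from $P$.

Let $\widehat{\mathcal K}$ be the closed convex hull of $\mathcal K$ and all points ever in $Q$. It satisfies (3) and lies in $U$ at all times. Since $P$ is convex, $\min_P\psi=\min_U\varphi$. Each answer therefore minimizes $\varphi$ over the current $U$. It also lies in $\operatorname{conv}Q\subseteq\widehat{\mathcal K}$, so it is exact for $\widehat{\mathcal K}$.

It remains to count the tests made for one query. Each costs $\mathcal O(\kappa^2)$ calls, and $Q$ does not change until the query ends. Let $u_i$ be the $i$-th tested point, and let $P_i$ be the set $P$ just before that test. Choose a minimizer of $\varphi$ over $\operatorname{conv}(Q\cup\{u_i\})$ and write it as
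$$x_i=(1-\lambda_i)q_i+\lambda_iu_i,\qquad q_i\in\operatorname{conv}Q.$$
Step 2 did not return, so $\varphi(x_i)<\min_{\operatorname{conv}Q}\varphi$ and $\lambda_i>0$. The point $x_i$ minimizes $\varphi$ over $\operatorname{conv}(Q\cup P_i)$. Hence the values $\varphi(x_i)$ are nondecreasing.

**Tests with $\varphi(x_i)=\inf_{\mathbb R^d}\varphi$.** These come first. The set $A$ of global minimizers is then convex and disjoint from $\operatorname{conv}Q$. The minimizers of $\psi$ over $P_i$ form the set $P_i\cap\Gamma$, where
$$\Gamma=\{(1+\nu)a-\nu q:\ a\in A,\ q\in\operatorname{conv}Q,\ \nu\ge0\}.$$
Grouping the terms from $A$ and those from $\operatorname{conv}Q$ shows that $\Gamma$ is convex. So the $u_i$ are least-norm points of nested convex sets. By Lemma A.4,
$$\|u_{i+1}\|^2\ge\|u_i\|^2+\|u_{i+1}-u_i\|^2\ge\|u_i\|^2+\varepsilon^2/16.$$
There are thus at most $16\kappa^2+1$ such tests. We renumber the remaining tests from $1$.

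**A margin for the remaining tests.** By optimality, $\varphi$ has a subgradient at $x_i$ whose inner product with $x-x_i$ is nonnegative for all $x\in\operatorname{conv}(Q\cup P_i)$. It is nonzero because $x_i$ is not a global minimizer. Let $z_i$ be its unit direction, and let $b_i=\langle z_i,x_i\rangle$.

Both $\langle z_i,q_i\rangle$ and $\langle z_i,u_i\rangle$ are at least $b_i$, and $\lambda_i>0$. Hence $\langle z_i,u_i\rangle=b_i$, and $u_i$ minimizes $\langle z_i,\cdot\rangle$ over $P_i$. If test $i$ rejects, Lemmas A.4 and A.5 give
$$\langle z_i,x\rangle\ge b_i+\tau\quad\text{for all }x\in P_{i+1},\qquad\tau=\frac{(\varepsilon/4)^2}{4\rho}=\frac{R}{512\kappa^3}. \tag{7}$$

**LMO queries.** All the $z_i$ coincide. By (7), each rejection increases $\langle z_1,u_i\rangle$ by at least $\tau$. There are at most $2R/\tau+1$ tests.

**Projection queries.** Let $\varphi(x)=\|x-y\|$, and let $q_0$ be the projection of $y$ onto $\operatorname{conv}Q$. Put
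$$\Delta=\|q_0-y\|,\qquad z_0=(q_0-y)/\Delta,\qquad\Delta_i=\|x_i-y\|\in(0,\Delta).$$
Then $z_i=(x_i-y)/\Delta_i$. If test $i$ rejects, we have
$$\begin{aligned}\langle z_i,x-y\rangle&\ge\Delta_i, &\langle z_0,x-y\rangle&\ge\Delta &&\text{for }x\in Q,\\ \langle z_i,x-y\rangle&\ge\Delta_i+\tau, &\langle z_0,x-y\rangle&\ge\Delta-2R&&\text{for }x\in P_{i+1}.\end{aligned}$$
The last inequality uses $\|x-q_0\|\le2R$.

Let $\theta=\tau/(2R+\tau)$, so that $(1-\theta)\tau=2R\theta$. The vector $z=(1-\theta)z_i+\theta z_0$ has norm at most $1$. It satisfies $\langle z,x-y\rangle\ge(1-\theta)\Delta_i+\theta\Delta$ on $Q\cup P_{i+1}$, and hence at $x_{i+1}$. It follows that
$$\Delta-\Delta_{i+1}\le(1-\theta)(\Delta-\Delta_i).$$
Moreover, $\Delta\langle z_i,z_0\rangle=\langle z_i,q_0-y\rangle\ge\Delta_i$. Therefore
$$\|z_i-z_0\|^2\le2(\Delta-\Delta_i)/\Delta\le2(1-\theta)^{i-1}.$$
Once $i-1\ge\theta^{-1}\ln(32R^2/\tau^2)$, we have $\|z_i-z_0\|\le\tau/(4R)$. From then on, (7) gives
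$$\langle z_0,u_{i+1}-u_i\rangle\ge\tau-2R\cdot\frac{\tau}{4R}=\frac\tau2.$$
This can happen at most $4R/\tau$ times. The query thus takes $\mathcal O(\kappa^3\log\kappa)$ tests and $\mathcal O(\kappa^5\log\kappa)$ calls.

**General queries.** For $j\le i$ we have $\varphi(x_j)\le\varphi(x_i)$, so $\langle z_i,x_j\rangle\le b_i$. Since $\langle z_i,q_j\rangle\ge b_i$ and $\lambda_j>0$, this gives $\langle z_i,u_j\rangle\le b_i$. For $j>i$, (7) gives $\langle z_i,u_j\rangle\ge b_i+\tau$. Hence the means of any two adjacent blocks of the sequence $(u_j)$ are at least $\tau$ apart.

We finish with the dyadic argument used for super-reflexive spaces (James, 1972). Suppose there are $2^h$ tests, and halve the sequence recursively. If a block has mean $\bar u$ and its halves have means $\bar u'$ and $\bar u''$, then
$$\tfrac12\big(\|\bar u'\|^2+\|\bar u''\|^2\big)=\|\bar u\|^2+\tfrac14\|\bar u'-\bar u''\|^2\ge\|\bar u\|^2+\tfrac{\tau^2}4.$$
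After $h$ levels we obtain $R^2\ge h\tau^2/4$. So $h=\mathcal O(\kappa^6)$, and the number of calls is $\exp(\mathcal O(\kappa^6))$. ∎
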